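# PERSISTENCE OF DUALITY GAPS AND THE FEASIBILITY OF MOROZOV'S DISCREPANCY PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morozov's discrepancy principle asks for a Tikhonov minimizer whose residual lies between two multiples of the noise level. For non-linear operators the residual may jump over this interval. We study whether such duality gaps disappear for small noise. The operator is smooth, weakly continuous and injective, with injective derivative. The penalty is the squared Hilbert space distance to a reference element, and the misfit has exponent $p$. Suppose that a Hölder-type combination of range invariance and the tangential cone condition fails on a dense set. We prove that then, for a Baire generic pair of solution and reference element, the principle breaks down at arbitrarily small noise levels, however far apart its constants are. For $1\le p<2$ no admissible parameter exists. For $p=2$ and exact data the admissible parameters lie in intervals of vanishing relative length, and on any geometric grid the sequential discrepancy principle returns arbitrarily small fractions of the noise level as residuals. The Hölder exponent $1/2$ and the ranges of $p$ are optimal in this generality. We verify the hypothesis for the Calderón problem in dimension $d\ge2$, with conductivity known near the boundary and a Sobolev penalty of integer order greater than $d/2+3$. For $p>1$ and Hilbert data spaces we also give a sufficient condition for feasibility.

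*Mathematics Subject Classification.* 65J20, 47J06, 47A52, 35R30.

*Key words and phrases.* Tikhonov regularization, discrepancy principle, duality gap, nonlinearity conditions, Baire category, Calderón problem.

## 1. Introduction

This study deals with the *existence* of regularization parameters that satisfy Morozov's discrepancy principle. We consider a non-linear ill-posed equation

$$F(x)=y^\dagger, \tag{1.1}$$

where $F:\mathcal D\subseteq X\to Y$ maps from a Hilbert space into a Banach space. The solution is denoted by $x^\dagger$, and the available data obey

$$\|y^\delta-y^\dagger\|\le\delta. \tag{1.2}$$

Given a reference element $\bar x\in X$ and an exponent $p\ge1$, the regularized solutions $x_\alpha^\delta$ are the global minimizers over $\mathcal D$ of

$$J_{\alpha,y^\delta}(x)=\|F(x)-y^\delta\|^p+\alpha\|x-\bar x\|^2. \tag{1.3}$$

For prescribed $1\le\tau_1\le\tau_2$, Morozov's principle asks for $\alpha>0$ and a minimizer with

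$$\tau_1\delta\le\|F(x_\alpha^\delta)-y^\delta\|\le\tau_2\delta. \tag{1.4}$$

Since (1.3) need not be convex, the residual may jump as a function of $\alpha$. Such a *duality gap* can make (1.4) infeasible. For this reason Anzengruber, Hofmann and Mathé [2] work with the *sequential discrepancy principle (SDP)*. One fixes $\tau>1$, a grid $\Delta_q=\{q^j\alpha_0\mid j\in\mathbb Z\}$ with $0<q<1$, and one minimizer for each $\alpha\in\Delta_q$. The SDP picks the $\alpha\in\Delta_q$ with

$$\|F(x_\alpha^\delta)-y^\delta\|\le\tau\delta<\|F(x_{\alpha/q}^\delta)-y^\delta\|. \tag{1.5}$$

It is shown in [2] that this rule is well defined and convergent without the usual structural conditions on the nonlinearity of $F$.

This leaves open how serious the obstruction to (1.4) is. A single jump is easy to produce, see [10] for the failure of equivalence between Tikhonov and constrained regularization. But a single jump is irrelevant as $\delta\to0$, and jumps by bounded factors are cured by enlarging $\tau_2/\tau_1$. The question is whether jumps by *unbounded* factors occur at *arbitrarily small* noise levels, for a fixed solution of a smooth problem, and whether they occur in problems of practical interest.

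The known existence results rest on additional hypotheses. After the early work of Scherzer [17], Ramlau [16] obtained feasibility under a source condition. Anzengruber and Ramlau [3] exclude the offending jumps by assumption, and Albani and De Cezaro [1] relate the principle to uniqueness of minimizers. The closest result is due to Ding, Li, Han and Wang [5]. For $p=2$ and convex penalties they prove feasibility under a tangential cone condition with constant $\eta$, provided that $\tau_2\ge(3+2\eta)\tau_1$. We know of no result showing that any such hypothesis is necessary.

Our main result, Theorem 1, is of this kind. It concerns smooth, weakly continuous and injective operators with injective derivative. If a weak nonlinearity condition, called $(\mathrm N_{1/2})$, fails on a dense set, then the following holds for a Baire generic pair $(x^\dagger,\bar x)$ and arbitrary constants $1<\tau_1\le\tau_2$.

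- For $1\le p<2$ there are noise levels $\delta_n\to0$ at which (1.4) has no solution, whatever data satisfying (1.2) are observed.
- For $p=2$ and $y^\delta=y^\dagger$ the solutions $\alpha$ at these noise levels lie in intervals of vanishing relative length. For any grid and any fixed selection of minimizers, there are arbitrarily small $\delta$ at which no grid point solves (1.4).

Theorem 3 shows that this happens in electrical impedance tomography with a Sobolev penalty of sufficiently high order. In the opposite direction, Theorem 2 shows for $p>1$ and a Hilbert space $Y$ that the SDP solves (1.4) for small noise and suitable constants, if a sum of the tangential cone condition and range invariance holds.

Section 2 contains the assumptions, the nonlinearity conditions and two auxiliary propositions. Section 3 presents the main result, its positive counterpart, and examples on sharpness. Section 4 treats the Calderón problem. The proofs of the propositions are given in Section 5.

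## 2. Assumptions and auxiliary results

The following assumption is in force throughout. Propositions 1 and 2 are proven in Section 5.

**Assumption 1.** *$X$ is a real Hilbert space and $Y$ is a real Banach space. Moreover:*

**A1** *The set $\mathcal D\subseteq X$ is closed and convex, with non-empty interior $U$.*

**A2** *The operator $F:\mathcal D\to Y$ is injective and weak-to-weak sequentially continuous.*

**A3** *$F$ extends to a $C^3$ map on an open set containing $\mathcal D$, and $F'(x)$ is injective for all $x\in U$.*

We regard $F'(x)^*$ as a map from $Y^*$ to $X$. By **A3** its range is dense for $x\in U$. We use the following known results, see [2, Facts 1, Propositions 1 and 4, Lemmas 1 and 2, Theorem 1] for (a)–(c) and [3, Theorem 3.10] for (d).

**Facts 1.** *Let $x^\dagger\in U$ and $\bar x\ne x^\dagger$.*

(a) *Minimizers of (1.3) exist, and their residuals are non-decreasing in $\alpha$.*

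(b) *The SDP parameter exists for all small $\delta$. If $p>1$, it satisfies $\alpha\to0$ and $\delta^p/\alpha\to0$ as $\delta\to0$.*

(c) *Under these two limit conditions, $x_\alpha^\delta\rightharpoonup x^\dagger$ and $\|x_\alpha^\delta-\bar x\|\to\|x^\dagger-\bar x\|$. Hence $x_\alpha^\delta\to x^\dagger$ in norm.*

(d) *If $\tau_1>1$, $\delta$ is small and (1.4) has no solution, then for some $\alpha$ there are two minimizers with residuals below $\tau_1\delta$ and above $\tau_2\delta$, respectively.*

We denote the Taylor remainder by

$$E(x,z)=F(z)-F(x)-F'(x)(z-x).$$

If $x-\bar x=F'(x)^*\omega$ for some $\omega\in Y^*$, then expanding the square gives

$$\|x-\bar x\|^2-\|z-\bar x\|^2=2\langle\omega,E(x,z)\rangle-\|z-x\|^2-2\langle\omega,F(z)-F(x)\rangle. \tag{2.1}$$

The term $\langle\omega,E\rangle$ also underlies the second-order condition of Ito and Jin [8]. For a fixed $\omega$ it can always be controlled.

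**Proposition 1.** *For $x_0\in U$, $\omega\in Y^*$ and $\varepsilon>0$ there are $\rho,C>0$ such that*

$$|\langle\omega,E(x,z)\rangle|\le\varepsilon\|z-x\|^2+C\|F(z)-F(x)\|^2\qquad\text{for }\|x-x_0\|\le\rho,\ z\in\mathcal D.$$

Control that is uniform in $\omega$ requires structural conditions. We use two of them.

**Definition 1.** (a) Let $\eta\ge0$. Condition $(\mathrm T_\eta)$ holds near $x^\dagger\in U$ if there is $K\ge0$ such that, for all $x,z$ in some ball around $x^\dagger$,

$$E(x,z)=F'(x)k+e\quad\text{with}\quad\|k\|\le K\|z-x\|^2,\quad\|e\|\le\eta\|F(z)-F(x)\|.$$

(b) Let $0<\theta\le1$. Condition $(\mathrm N_\theta)$ holds at $x\in U$ if there is $K\ge0$ such that, for all $h\in X$,

$$F''(x)(h,h)=F'(x)k+e\quad\text{with}\quad\|k\|\le K\|h\|^2,\quad\|e\|\le K\|h\|^{2-\theta}\|F'(x)h\|^\theta.$$

**Remark 1.** For $K=0$, condition $(\mathrm T_\eta)$ is the tangential cone condition [7], here without a restriction on $\eta$. Range invariance, in the form $F'(z)=F'(x)R(x,z)$ with $\|R(x,z)-I\|\le K\|z-x\|$ (cf. [9, 18]), implies $(\mathrm T_0)$. Condition $(\mathrm N_\theta)$ is an infinitesimal combination of the same two ingredients, and it becomes weaker as $\theta$ decreases.

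The image of a closed ball under $F'(x)$ is weakly compact, so its sum with a closed ball of $Y$ is closed and convex. By the separation theorem, $(\mathrm N_\theta)$ is therefore equivalent to

$$\langle\omega,F''(x)(h,h)\rangle\le K\Big(\|F'(x)^*\omega\|\,\|h\|^2+\|\omega\|\,\|h\|^{2-\theta}\|F'(x)h\|^\theta\Big) \tag{2.2}$$

for all $h\in X$ and $\omega\in Y^*$.

Next we describe the configuration that creates large jumps. For a pair $(x^\dagger,\bar x)\in U\times X$ we put $y^\dagger=F(x^\dagger)$ and denote the gain in the penalty by

$$G(z)=\|x^\dagger-\bar x\|^2-\|z-\bar x\|^2.$$

**Definition 2.** Let $0<\varepsilon\le1/100$. The pair $(x^\dagger,\bar x)$ has an *$\varepsilon$-cliff* if there are $\lambda>0$, $0<t<\varepsilon$ and $z_*\in\mathcal D$ such that

$$\sup_{z\in\mathcal D}\Big(G(z)-\lambda\|F(z)-y^\dagger\|^2\Big)<\varepsilon^4\lambda t^2, \tag{2.3}$$

$$\|F(z_*)-y^\dagger\|<t,\qquad G(z_*)>(1-\varepsilon)\lambda t^2. \tag{2.4}$$

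The set of these pairs is denoted by $\mathcal O_\varepsilon$.

Thus the gain is bounded by a quadratic function of the misfit, up to a negligible error, and this bound is nearly attained at misfit $t$. Since (2.3) involves all of $\mathcal D$, it carries information on global minimizers. The core of our argument is that such a global configuration can be produced from an infinitesimal hypothesis.

**Proposition 2.** *Each set $\mathcal O_\varepsilon$ is open in $U\times X$. If $(\mathrm N_{1/2})$ fails at $x_0\in U$, then $(x_0,\bar x_0)$ lies in the closure of $\mathcal O_\varepsilon$ for every $\bar x_0\in X$.*

## 3. Feasibility of the discrepancy principle and the main result

We call $\alpha>0$ *admissible* if at least one minimizer of $J_{\alpha,y^\delta}$ satisfies (1.4).

**Theorem 1.** *Let Assumption 1 hold, and let $(\mathrm N_{1/2})$ fail on a dense subset of a non-empty open set $V\subseteq U$. Then there is a dense $G_\delta$ subset $\mathcal G$ of $V\times X$ with the following property. For every $(x^\dagger,\bar x)\in\mathcal G$ there are noise levels $\delta_n\to0$, independent of $p,\tau_1,\tau_2$, such that:*

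(a) *Let $1\le p<2$ and $1<\tau_1\le\tau_2$. For all large $n$ and all data with $\|y^{\delta_n}-y^\dagger\|\le\delta_n$, no parameter is admissible. For the data $y^{\delta_n}=y^\dagger$ this also holds with $\tau_1=1$.*

(b) *Let $p=2$, $1\le\tau_1\le\tau_2$ and $y^{\delta_n}=y^\dagger$. For all large $n$ the admissible parameters lie in an interval $[a_n,b_n]$ with $b_n/a_n\to1$.*

(c) *Let $1\le p\le2$ and $y^\delta=y^\dagger$. Fix $\tau>1$, a grid $\Delta_q$, and minimizers $x_\alpha$ of $J_{\alpha,y^\dagger}$ for $\alpha\in\Delta_q$. Then the SDP parameter $\alpha(\delta)$ satisfies*

$$\liminf_{\delta\to0}\frac{\|F(x_{\alpha(\delta)})-y^\dagger\|}{\delta}=0.$$

*In particular, for any $1\le\tau_1\le\tau_2$ there are arbitrarily small $\delta$ at which none of the $x_\alpha$, $\alpha\in\Delta_q$, satisfies (1.4).*

*Proof.* By Proposition 2 and Baire's theorem,

$$\mathcal G=(V\times X)\cap\bigcap_{n\ge100}\mathcal O_{1/n}$$

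is a dense $G_\delta$ subset of $V\times X$. Let $(x^\dagger,\bar x)\in\mathcal G$ and $\varepsilon=1/n$. Take $\lambda,t,z_*$ from Definition 2 and put $\delta_n=\varepsilon t$. Note that $G(z_*)>0$ implies $\bar x\ne x^\dagger$.

We first consider the data $y^\dagger$. Let $z$ minimize $J_{\alpha,y^\dagger}$, with residual $r$ in

$$I_n=[\varepsilon^{5/4}t,\ \varepsilon^{3/4}t].$$

From (2.3) we obtain $G(z)\le(1+\varepsilon)\lambda r^2\le\varepsilon\lambda t^2$. Comparing $z$ with $x^\dagger$ and with $z_*$ gives

$$r^p\le\alpha G(z)\qquad\text{and}\qquad\alpha\big(G(z_*)-G(z)\big)\le t^p.$$

Together with (2.4) this yields

$$\frac{r^{p-2}}{1+\varepsilon}\le\alpha\lambda\le\frac{t^{p-2}}{1-2\varepsilon}. \tag{3.1}$$

If $p<2$, then (3.1) is impossible for large $n$, because $t/r\ge\varepsilon^{-3/4}$. If $p=2$, it confines $\alpha$ to an interval whose endpoints have ratio $(1+\varepsilon)/(1-2\varepsilon)$. Since $[\tau_1\delta_n,\tau_2\delta_n]\subseteq I_n$ for large $n$, we have proven (b) and the last sentence of (a).

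Now let $p<2$ and $\tau_1>1$. Suppose that a minimizer $z$ satisfies (1.4) for some data with noise level $\delta=\delta_n$. Then $\|F(z)-y^\dagger\|\le(\tau_2+1)\delta$, so (2.3) gives $G(z)\le C\lambda\delta^2$ with $C=(\tau_2+1)^2+1$. For large $n$ the same two comparisons show that

$$(\tau_1^p-1)\delta^p\le\alpha G(z)\le C\alpha\lambda\delta^2,\qquad \tfrac12\alpha\lambda t^2\le\alpha\big(G(z_*)-G(z)\big)\le(t+\delta)^p\le4t^p.$$

Hence $\tau_1^p-1\le8C\varepsilon^{2-p}$, which is false for large $n$. This proves (a).

Finally, (3.1) shows that for large $n$ at most one $x_\alpha$ with $\alpha\in\Delta_q$ has its residual in $I_n$. So for $b=\varepsilon t$ or for $b=\varepsilon^{3/4}t$, the interval $(\varepsilon^{1/4}b,b)$ contains none of these residuals. At $\delta=b/(2\tau)$ the residual chosen by the SDP is less than $b$, and thus it is at most $\varepsilon^{1/4}b=2\tau\varepsilon^{1/4}\delta$. This gives the limit in (c). The last assertion follows from monotonicity of the residual, on taking $\tau>\tau_2$. □

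**Remark 2.** Theorem 1 can be read as a necessary condition. Let $1\le p\le2$. Suppose that, for a non-meagre set of pairs in $V\times X$, the SDP with exact data solves (1.4) for all small $\delta$, where the constants and the grid may depend on the pair. Then $(\mathrm N_{1/2})$ holds throughout some non-empty open subset of $V$.

We turn to a sufficient condition. For $p>1$ and $\mu\ge0$ let

$$\Gamma_p(\mu)=\max\big\{|w|\ \big|\ w\in\mathbb R^2,\ |w|^p-1-p(w_1-1)\le p\mu\,|w-(1,0)|\big\}.$$

The sets on the right are compact and increase with $\mu$. It follows that $\Gamma_p$ is finite, non-decreasing and right-continuous. Moreover, $\Gamma_p(0)=1$ and $\Gamma_2(\mu)=1+2\mu$.

**Theorem 2.** *Let Assumption 1 hold with a Hilbert space $Y$, and let $p>1$. Suppose that $(\mathrm T_\eta)$ holds near $x^\dagger\in U$, and let $\bar x\ne x^\dagger$ be arbitrary. If $\tau_1\ge1$ and*

$$\tau_2>\Gamma_p\Big(\frac{1+\eta}{q}-1\Big)\,\tau_1,$$

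*then the SDP with $\tau=\tau_2$ solves (1.4) for all sufficiently small $\delta$ and all data satisfying (1.2).*

*Proof.* We argue along an arbitrary sequence of noise levels $\delta\to0$ and corresponding data. Let $\alpha$ be the SDP parameter, and put

$$x=x_\alpha^\delta,\qquad z=x_{\alpha/q}^\delta,\qquad u=y^\delta-F(x),\qquad w=y^\delta-F(z).$$

By Facts 1(b) and (c), both $x$ and $z$ converge to $x^\dagger$. Eventually $x\in U$, and then

$$x-\bar x=F'(x)^*\omega,\qquad\omega=\frac p{2\alpha}\|u\|^{p-2}u.$$

Since $\bar x\ne x^\dagger$, we have $u\ne0$, and $\|\omega\|$ is bounded away from zero.

Let $A=F'(x^\dagger)$ and $b=(A^*A+\nu I)^{-1}(x^\dagger-\bar x)$. As $A$ is injective, we can fix $\nu>0$ with $K\nu\|b\|<1/8$. The element $\omega_1=\omega-F'(x)b$ satisfies $F'(x)^*\omega_1\to\nu b$ and

$$\|\omega_1\|^2-\|\omega\|^2=-2\langle x-\bar x,b\rangle+\|F'(x)b\|^2\ \longrightarrow\ -\|Ab\|^2-2\nu\|b\|^2<0.$$

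Thus $(\mathrm T_\eta)$ eventually gives

$$\langle\omega_1,E(x,z)\rangle\le\tfrac18\|z-x\|^2+\eta\|\omega\|\,\|w-u\|.$$

Further, $F'(x)b\to Ab$ and $\|E(x,z)\|=O(\|z-x\|^2)$. Proposition 1, applied to $Ab$, therefore gives

$$\langle F'(x)b,E(x,z)\rangle\le\tfrac14\|z-x\|^2+C\|w-u\|^2.$$

Adding these bounds, we find

$$2\langle\omega,E(x,z)\rangle\le\|z-x\|^2+2\eta'\|\omega\|\,\|w-u\|,\qquad\eta'=\eta+\frac{C\|w-u\|}{\|\omega\|}\to\eta.$$

The minimality of $z$ and (2.1) now imply

$$\|w\|^p-\|u\|^p\le\frac pq\|u\|^{p-2}\Big(\langle u,w-u\rangle+\eta'\|u\|\,\|w-u\|\Big),$$

and consequently

$$\|w\|^p-\|u\|^p-p\|u\|^{p-2}\langle u,w-u\rangle\le p\Big(\frac{1+\eta'}q-1\Big)\|u\|^{p-1}\|w-u\|.$$

Hence $\|w\|\le\Gamma_p\big((1+\eta')/q-1\big)\|u\|$. Since $\|u\|\le\tau_2\delta<\|w\|$ and $\Gamma_p$ is right-continuous, we eventually have $\tau_1\delta\le\|u\|\le\tau_2\delta$. □

**Remark 3.** Theorem 2 needs neither a source condition nor smallness of $x^\dagger-\bar x$. For $p=2$ and $q$ close to one it applies whenever $\tau_2>(1+2\eta)\tau_1$. In the present setting and for small noise, this improves the factor $3+2\eta$ of [5], whose result also covers other convex penalties. Under range invariance, any $\tau_2>\tau_1$ will do.

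We close this section with two examples. They show that the exponent $1/2$ and the ranges of $p$ in Theorem 1 cannot be improved.

**Example 1.** Let $\mathcal D=X=Y=\ell^2$ and $F(x)_j=\sigma_jx_j+x_j^3$ with $\sigma_j=2^{-j}$. Assumption 1 holds. Since

$$0<\frac{\sigma_j+3x_j^2}{\sigma_j+x_j^2+x_jz_j+z_j^2}\le4,$$

condition $(\mathrm T_3)$ holds everywhere with $K=0$. So Theorem 2 applies to all pairs with $\bar x\ne x^\dagger$. On the other hand, the points with $x_j=\sqrt{\sigma_j}$ for all large $j$ are dense. At these points $F'(x)e_j=4\sigma_je_j$ and $F''(x)(e_j,e_j)=6\sqrt{\sigma_j}\,e_j$. The choice $\omega=h=e_j$ violates (2.2) for every $\theta>1/2$. Hence Theorem 1 is false if $1/2$ is replaced by a larger exponent.

**Example 2.** Let $b\in\{1,2\}$, $\sigma_j=2^{-2^j}$ and

$$F:\ell^2(\mathbb N;\mathbb R^b)\to\ell^2(\mathbb N;\mathbb R^{b+1}),\qquad F(x)_j=(\sigma_jx_j,\ |x_j|^2).$$

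Assumption 1 holds. Inequality (2.2) fails at every finitely supported $x$: take a unit vector $h$ in a remote block $j$, and let $\omega$ be the last coordinate of that block. Thus Theorem 1 applies.

*The case $b=2$.* For $p=2$ the functional (1.3) splits into blocks of the form $\phi(|x_j|^2)-\langle c,x_j\rangle$ with a strictly convex quadratic $\phi$. Each block is minimized at a single point or on a circle. So the set of minimizers is path-connected, and its residuals fill an interval. By Fact 1(d), the principle (1.4) is feasible for small $\delta$ whenever $\bar x\ne x^\dagger$ and $\tau_1>1$. Therefore part (a) does not extend to $p=2$.

For exact data, the pairs $(\beta,r)$ of parameters and residuals for $p=2$ form a connected monotone curve. Let $p>2$. By strict convexity of $s\mapsto s^{p/2}$, all minimizers for the exponent $p$ and the parameter $\alpha=\frac p2r^{p-2}\beta$ have residual $r$. These $\alpha$ cover $(0,\infty)$, and $\beta$ is non-decreasing in $\alpha$. Hence $r(\alpha/q)\le q^{-1/(p-2)}r(\alpha)$, and part (c) does not extend to $p>2$.

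*The case $b=1$.* Here unbounded gaps do occur for $p=2$. Take $x_j^\dagger=a_j=2^{-j}$, $\bar x=-x^\dagger$ and exact data. With the index omitted, a block of (1.3) reads

$$(u-a)^2\big(\sigma^2+(u+a)^2\big)+\alpha(u+a)^2.$$

Its minimizers lie in $[-a,a]$, and its minimum is at most $4a^2\min(\alpha,\sigma^2)$. In particular the block residual is at most $2\sigma a$. There are two cases.

- If $u<a/2$, the block residual is at least $\sigma a/2$, and so $\alpha\ge\sigma^2/16$.
- If $u\ge a/2$, then $\alpha\le2\sigma^2$. The optimality condition $(a-u)(\sigma^2+2u(u+a))=\alpha(u+a)$ bounds the block residual by $3\alpha$.

If a block with large index $j$ is in the second case, then so are all earlier blocks, and the total residual is at most $8j\sigma_j^2$. Otherwise it is at least $\sigma_ja_j/2$. The ratio of these two bounds tends to infinity.

## 4. Impact on the Calderón problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain with smooth connected boundary, and let $\Omega'\Subset\Omega$ be a non-empty smooth subdomain. Fix an integer $m>d/2+3$ and $0<\gamma_{\min}<1$. We take

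$$X=H_0^m(\Omega'),\qquad\mathcal D=\{x\in X\mid 1+x\ge\gamma_{\min}\},$$

where $X$ may carry any equivalent Hilbert norm. Elements of $X$ are extended by zero, so that $\gamma=1+x\in C^3(\overline\Omega)$.

For $f\in H=H^{1/2}(\partial\Omega)$ let $u_f=u_f^\gamma$ solve

$$Pu:=\operatorname{div}(\gamma\nabla u)=0\ \text{ in }\Omega,\qquad u|_{\partial\Omega}=f.$$

The Dirichlet-to-Neumann map is the bilinear form $\Lambda_\gamma(f,g)=\int_\Omega\gamma\nabla u_f\cdot\nabla u_g$, and we set

$$F(x)=\Lambda_{1+x}-\Lambda_1. \tag{4.1}$$

The space $Y$ consists either of the bounded bilinear forms on $H$, with the operator norm, or of the Hilbert–Schmidt forms.

Nonlinearity conditions for this operator are discussed in [9, 11]. For Theorem 1 we must exclude every decomposition allowed in $(\mathrm N_{1/2})$, and we must do so at a dense set of conductivities. The next two propositions are proven in Section 5.

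**Proposition 3.** *The operator (4.1) satisfies Assumption 1.*

**Proposition 4.** *For the operator (4.1) there is a dense subset of $U$ on which $(\mathrm N_\theta)$ fails for every $0<\theta\le1$.*

Theorem 1 with $V=U$ now gives the following result.

**Theorem 3.** *For the Calderón problem (4.1), with either choice of $Y$, assertions (a)–(c) of Theorem 1 hold for all pairs $(x^\dagger,\bar x)$ in a dense $G_\delta$ subset of $U\times X$.*

**Remark 4.** Since $X$ is separable, the Kuratowski–Ulam theorem applies. For every reference element outside a meagre set, the conclusions thus hold for every $x^\dagger\in U$ outside a meagre set. For $1<p\le2$ the SDP still converges for these pairs, by Facts 1. So it regularizes the Calderón problem in a generic situation where, for exact data, it violates the lower bound in (1.4) at arbitrarily small noise levels.

## 5. Proofs of the auxiliary propositions 1–4

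*Proof of Proposition 1.* Suppose that the assertion is false. Then there are $x_n\to x_0$ and $z_n\in\mathcal D$ such that, with $v_n=z_n-x_n$ and $f_n=\|F(z_n)-F(x_n)\|$,

$$\varepsilon\|v_n\|^2+nf_n^2<|\langle\omega,E(x_n,z_n)\rangle|\le\|\omega\|f_n+|\langle F'(x_n)^*\omega,v_n\rangle|. \tag{5.1}$$

Hence $v_n$ is non-zero and bounded, and $f_n\to0$. By **A1** and **A2** we get $z_n\rightharpoonup x_0$, that is, $v_n\rightharpoonup0$. The right-hand side of (5.1) then tends to zero, and so $v_n\to0$ in norm.

Put $h_n=v_n/\|v_n\|$. Taylor's formula gives $E(x_n,z_n)=\frac12F''(x_0)(v_n,v_n)+o(\|v_n\|^2)$. Thus (5.1) implies

$$\frac{f_n}{\|v_n\|}\to0,\qquad\liminf_{n\to\infty}|\langle\omega,F''(x_0)(h_n,h_n)\rangle|\ge2\varepsilon. \tag{5.2}$$

The first relation shows that $F'(x_0)h_n\to0$, so $h_n\rightharpoonup0$ by **A3**. For fixed small $t>0$, weak continuity gives $\langle\omega,E(x_0,x_0+th_n)\rangle\to0$. This quantity differs from $\frac{t^2}2\langle\omega,F''(x_0)(h_n,h_n)\rangle$ by $O(t^3)$, uniformly in $n$. For small $t$ this contradicts (5.2). □

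*Proof of Proposition 2.* The supremum in (2.3) equals $\|x^\dagger-\bar x\|^2$ minus the squared distance from $(\bar x,F(x^\dagger))$ to the graph of $F$, in the norm $(\|\cdot\|_X^2+\lambda\|\cdot\|_Y^2)^{1/2}$. It is therefore continuous in $(x^\dagger,\bar x)$, and $\mathcal O_\varepsilon$ is open.

Now let $(\mathrm N_{1/2})$ fail at $x_0$, and put $A=F'(x_0)$. Let $L$ bound $F''$ and $F'''$ on a closed ball $B\subset U$ centred at $x_0$. Let $0<c<1$ be smaller than the radius of $B$, and set

$$\vartheta=\varepsilon/8,\qquad c_1=c\big(1-(1+\vartheta)^{-1/3}\big).$$

We construct a pair in $\mathcal O_\varepsilon$ at distance $O(c)$ from $(x_0,\bar x_0)$. Below, $N$ is a large number, and the constants in $O(1/N)$ depend only on $\vartheta$, $c$ and $L$.

*Step 1: choice of a multiplier.* Since (2.2) fails for $\theta=1/2$, there are unit vectors $h_n$ and suitably scaled $\omega_n\in Y^*$ with

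$$\langle\omega_n,F''(x_0)(h_n,h_n)\rangle=n,\qquad\|A^*\omega_n\|+\|\omega_n\|\,\|Ah_n\|^{1/2}\le1/n.$$

In particular $\|\omega_n\|\to\infty$. As $A^*$ has dense range, there is $\omega_0$ with $\|x_0-\bar x_0-A^*\omega_0\|<c/2$. For large $n$ the elements $\omega=\omega_0+\omega_n$ and $h=h_n$ satisfy

$$\|\omega\|\ge1,\qquad\|x_0-\bar x_0-A^*\omega\|\le c,\qquad\langle\omega,F''(x_0)(h,h)\rangle\ge2, \tag{5.3}$$

as well as $\underline\lambda:=\|Ah\|^{-2}\ge N^2\|\omega\|^4$.

*Step 2: choice of a base point.* For $x\in B$ and $1\le s\le2$ define

$$Q(x,s;z)=2s\langle\omega,E(x,z)\rangle-\|z-x\|^2,\qquad\lambda(x,s)=\sup_{z\in\mathcal D\setminus\{x\}}\frac{Q(x,s;z)}{\|F(z)-F(x)\|^2}.$$

By Proposition 1 the function $\lambda(x,s)$ is locally bounded above. Taking $z=x_0+th$ with $t\to0$ and using (5.3), we see that $\lambda(x_0,1)\ge\underline\lambda$.

We use a point selection of the type known as the doubling lemma, cf. [15]. Start from $(x_0,s_0)$ with $s_0=1$. Given $(x_j,s_j)$, put

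$$\sigma_j=c_1\Big(\frac{\underline\lambda}{\lambda(x_j,s_j)}\Big)^{1/3},\qquad W_j=\big\{(x',s')\ \big|\ \|\omega\|\,\|x'-x_j\|\le\sigma_j,\ s_j\le s'\le s_j+\sigma_j\big\}.$$

If $\lambda(\cdot,\cdot)$ exceeds $(1+\vartheta)\lambda(x_j,s_j)$ at some point of $W_j$, take that point as $(x_{j+1},s_{j+1})$. Otherwise stop. We have $\sigma_j\le c_1(1+\vartheta)^{-j/3}$, so $\sum_j\sigma_j\le c$. Hence all points of all sets $W_j$ satisfy

$$\|\omega\|\,\|x'-x_0\|\le c,\qquad1\le s'\le1+c. \tag{5.4}$$

The procedure stops, since otherwise the $x_j$ would converge in $B$ while $\lambda(x_j,s_j)\to\infty$. Denote the final objects by $x,s,\sigma,W$ and $\lambda=\lambda(x,s)$. Then

$$\lambda(x',s')\le(1+\vartheta)\lambda\ \text{ on }W,\qquad\lambda\ge N^2,\qquad\lambda\sigma^3\ge c_1^3N^2\|\omega\|^4. \tag{5.5}$$

*Step 3: dilation of a nearly extremal chord.* Put $t_0=\|\omega\|/(\vartheta^3\lambda)$. We claim that for large $N$ there are $x^\dagger$ and $z_*\in\mathcal D$ such that, with $f_*=\|F(z_*)-F(x^\dagger)\|$,

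$$(x^\dagger,s)\in W,\qquad f_*\ge t_0/2,\qquad Q(x^\dagger,s;z_*)\ge(1-2\vartheta)\lambda f_*^2. \tag{5.6}$$

Choose $z\ne x$ with $Q(x,s;z)\ge(1-\vartheta)\lambda f^2$, where $f=\|F(z)-F(x)\|>0$. If $f\ge t_0$, take $x^\dagger=x$ and $z_*=z$.

Suppose that $f<t_0$, and let $v=z-x$. Since $(x,s+\sigma)\in W$, we have

$$Q(x,s;z)+\frac\sigma s\big(Q(x,s;z)+\|v\|^2\big)=Q(x,s+\sigma;z)\le(1+\vartheta)\lambda f^2.$$

It follows that $\sigma\|v\|^2\le4\vartheta\lambda f^2\le\lambda f^2$. We dilate the chord about its midpoint $\hat x=(x+z)/2$ by the factor $\mu=t_0/f>1$:

$$x^\dagger=\hat x-\tfrac\mu2v,\qquad z_*=\hat x+\tfrac\mu2v.$$

The new length $a=\mu\|v\|$ satisfies $a^2\le\lambda t_0^2/\sigma=\|\omega\|^2/(\vartheta^6\lambda\sigma)$. By (5.5),

$$\frac{a\|\omega\|}\sigma\le\frac{\|\omega\|^2}{\vartheta^3(\lambda\sigma^3)^{1/2}}=O(1/N),\qquad\frac{a^3}{t_0}\le\frac{\|\omega\|^2}{\vartheta^6(\lambda\sigma^3)^{1/2}}=O(1/N). \tag{5.7}$$

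The segment $[x^\dagger,z_*]$ lies within distance $a$ of $x$. For large $N$ it is thus contained in $B$, and $(x^\dagger,s)\in W$.

We expand at $\hat x$. Up to cubic errors, $F(z)-F(x)$ equals $F'(\hat x)v$ and $E(x,z)$ equals $\frac12F''(\hat x)(v,v)$. The same holds for the dilated chord, with $\mu v$ in place of $v$. Therefore

$$\|F(z_*)-F(x^\dagger)-\mu(F(z)-F(x))\|\le La^3,\qquad\|E(x^\dagger,z_*)-\mu^2E(x,z)\|\le La^3.$$

Using (5.7) and $\|\omega\|=\vartheta^3\lambda t_0$, we obtain $f_*=t_0(1+O(1/N))$ and

$$Q(x^\dagger,s;z_*)\ge\mu^2Q(x,s;z)-4L\|\omega\|a^3\ge\big(1-\vartheta-O(1/N)\big)\lambda t_0^2.$$

This proves (5.6) for large $N$.

*Step 4: choice of the reference element.* Set $\bar x=x^\dagger-sF'(x^\dagger)^*\omega$. From (5.4) we have $\|x^\dagger-x_0\|\le c$ and $\|F'(x^\dagger)^*\omega-A^*\omega\|\le Lc$. With (5.3) this gives

$$\|\bar x-\bar x_0\|\le c\,\big(3+2L+\|x_0-\bar x_0\|\big).$$

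By (2.1), every $z'\in\mathcal D$ satisfies

$$G(z')=Q(x^\dagger,s;z')-2s\langle\omega,F(z')-y^\dagger\rangle.$$

We verify Definition 2 with $\lambda'=(1+2\vartheta)\lambda$ and $t=(1+\vartheta)f_*$. Writing $f'=\|F(z')-y^\dagger\|$, we infer from (5.5) and (5.6) that

$$G(z')-\lambda'f'^2\le4\|\omega\|f'-\vartheta\lambda f'^2\le\frac{4\|\omega\|^2}{\vartheta\lambda}=4\vartheta^5\lambda t_0^2\le16\vartheta^5\lambda't^2.$$

Since $16\vartheta^5<\varepsilon^4$, this is (2.3). Moreover,

$$G(z_*)\ge(1-2\vartheta)\lambda f_*^2-4\vartheta^3\lambda t_0f_*\ge(1-3\vartheta)\lambda f_*^2\ge(1-7\vartheta)\lambda't^2,$$

which gives (2.4). Finally, $G(z_*)\le\|x^\dagger-\bar x\|^2$ is bounded independently of $N$, while $\lambda'\ge N^2$. Hence $t<\varepsilon$ for large $N$. Thus $(x^\dagger,\bar x)\in\mathcal O_\varepsilon$, and $c$ was arbitrarily small. □

*Proof of Proposition 3.* We have

$$F(x)(f,g)=\int_{\Omega'}x\,\nabla u_f^\gamma\cdot\nabla u_g^1.$$

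By interior regularity, $g\mapsto\nabla u_g^1|_{\Omega'}$ is a Hilbert–Schmidt operator from $H$ to $L^2(\Omega')^d$. The bounded operator $f\mapsto x\nabla u_f^\gamma$ depends analytically on $x\in L^\infty(\Omega')$ as long as $\operatorname{ess\,inf}(1+x)>0$. Since $X$ embeds compactly into $L^\infty(\Omega')$, the map $F$ is smooth and weak-to-norm sequentially continuous for both choices of $Y$.

The form $\Lambda_\gamma$ determines a positive $\gamma\in C^2(\overline\Omega)$, see [19] for $d\ge3$ and [14] for $d=2$. So $F$ is injective. Its derivatives are given by

$$F'(x)h\,(f,g)=\int_\Omega h\,\nabla u_f\cdot\nabla u_g,\qquad F''(x)(h,h)\,(f,g)=2\int_\Omega h\,\nabla u_f\cdot\nabla w_g, \tag{5.8}$$

where $w_g\in H_0^1(\Omega)$ solves $Pw_g=-\operatorname{div}(h\nabla u_g)$.

Let $F'(x)h=0$. Since $P(u_fu_g)=2\gamma\nabla u_f\cdot\nabla u_g$, integration by parts gives $\int_\Omega P(h/\gamma)\,u_fu_g=0$ for all $f,g$. The functions $\gamma^{1/2}u_f$ are precisely the $H^1$ solutions of $(\Delta-\mathfrak q)v=0$, where $\mathfrak q=\gamma^{-1/2}\Delta\gamma^{1/2}\in C^1(\overline\Omega)$. For such potentials, a compactly supported $C^1$ function that is orthogonal to all products of two solutions vanishes. This completeness of products is obtained in [19] for $d\ge3$ and in [4] for $d=2$. Hence $P(h/\gamma)=0$. As $h$ has compact support, $h=0$. □

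*Proof of Proposition 4.* The construction uses that rapid oscillations of a scalar conductivity act like an anisotropic medium. This effect is classical in homogenization, see [12] for its role in impedance tomography. We build a functional that detects the anisotropy and nearly annihilates the range of $F'(x)$.

Points of $\Omega$ are denoted by $\xi$. Fix balls $B_1\Subset B_2\Subset\Omega'$. Let $x\in U\cap C_c^\infty(\Omega')$ coincide with a polynomial near $\overline{B_2}$. Such $x$ are dense in $U$. Indeed, one approximates a given test function in $C^m$ by polynomials and multiplies them by a fixed cutoff that equals one near its support and near $\overline{B_2}$.

Put $\gamma=1+x$, $A=F'(x)$ and $\zeta=e_1+ie_2$, so that $\zeta\cdot\zeta=0$. Bilinear forms are extended complex bilinearly. We use two standard estimates.

First, for real $\nu$ with $|\nu|$ large and $g\in L^2(\Omega)$ there is $\varrho\in H^1(\Omega)$ with

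$$e^{-\nu\zeta\cdot\xi}P(e^{\nu\zeta\cdot\xi}\varrho)=g,\qquad|\nu|\,\|\varrho\|_{L^2}+\|\nabla\varrho\|_{L^2}\le C\|g\|_{L^2}. \tag{5.9}$$

This is the solvability estimate for $\Delta+2\nu\zeta\cdot\nabla-\mathfrak q$ from [6, 19], combined with $P(\gamma^{-1/2}v)=\gamma^{1/2}(\Delta-\mathfrak q)v$.

Second, since $\gamma$ is analytic near $\overline{B_2}$, all solutions of $Pu=0$ satisfy, by [13],

$$\sup_{B_1}|\partial^\beta u|\le C^{|\beta|+1}|\beta|!\,\|u\|_{L^2(B_2)}\qquad\text{for all multi-indices }\beta. \tag{5.10}$$

Below, $\kappa\to\infty$, and all constants are independent of $\kappa$.

*Step 1: the functional.* Let $c_0=1$, and choose smooth solutions on $\overline\Omega$ of

$$2\zeta\cdot\nabla c_{j+1}=(\mathfrak q-\Delta)c_j.$$

These are inhomogeneous Cauchy–Riemann equations in $(\xi_1,\xi_2)$, which are solved by the Cauchy transform. If we insert $\gamma^{-1/2}\sum_{j\le J}\nu^{-j}c_j$ for $\varrho$ in the equation in (5.9), the result is $\nu^{-J}$ times a fixed smooth function. We remove this error by (5.9). In interior elliptic estimates for the correction, each further derivative costs at most a factor $C|\nu|$. For a sufficiently large fixed $J$ we thus obtain exact solutions $u_\nu=e^{\nu\zeta\cdot\xi}b_\nu$ of $Pu=0$ with

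$$b_\nu=\gamma^{-1/2}\sum_{j=0}^J\nu^{-j}c_j+O(|\nu|^{-6m-2})\qquad\text{in }C^6(\overline{\Omega'}).$$

Their traces $f_\nu$ satisfy $\|f_\nu\|_H\le e^{C|\nu|}$. Because $\zeta\cdot\zeta=0$, we have for $\nu>0$, uniformly on $\Omega'$,

$$\nabla u_\nu\cdot\nabla u_{-\nu}=\nu\zeta\cdot(b_\nu\nabla b_{-\nu}-b_{-\nu}\nabla b_\nu)+\nabla b_\nu\cdot\nabla b_{-\nu}=\sum_{j=-1}^{6m}\nu^{-j}\psi_j+O(\nu^{-6m-1}),$$

with functions $\psi_j$ independent of $\nu$.

We eliminate the sum by Richardson extrapolation. The Vandermonde system

$$\sum_l\beta_ll^2=1,\qquad\sum_l\beta_ll^{-j}=0\quad(-1\le j\le6m)$$

has a real solution $\beta_1,\dots,\beta_{6m+3}$. Define $\omega\in Y^*$ by

$$\langle\omega,T\rangle=\operatorname{Re}\sum_l\beta_l\,T(f_{l\kappa},f_{-l\kappa}).$$

In view of (5.8), we get

$$\|\omega\|\le e^{C\kappa},\qquad\|A^*\omega\|\le C\kappa^{-6m-1}. \tag{5.11}$$

*Step 2: the direction.* Take a real non-zero $\varphi\in C_c^\infty(B_1)$ of Gevrey class 2, so that $|\partial_1^j\varphi|\le C^{j+1}(j!)^2$. Put

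$$M=\kappa^3,\qquad h=\varphi\cos(M\xi_1).$$

By (5.10) and $j$ integrations by parts in $\xi_1$,

$$|Ah\,(f,g)|\le C\Big(\frac{Cj^2}M\Big)^j\|u_f\|_{L^2(B_2)}\|u_g\|_{L^2(B_2)}.$$

We choose $j$ as the integer part of $(M/(eC))^{1/2}$. The map $f\mapsto u_f|_{B_2}$ is Hilbert–Schmidt from $H$ to $L^2(B_2)$. Hence, for both choices of $Y$ and some $c>0$,

$$\|h\|\le C\kappa^{3m},\qquad\|Ah\|\le Ce^{-c\kappa^{3/2}}. \tag{5.12}$$

*Step 3: the second derivative.* Let $\nu=l\kappa$ with $l$ fixed, and put $e_\pm=\exp(-\nu\zeta\cdot\xi\pm iM\xi_1)$. A direct computation gives

$$-\operatorname{div}(h\nabla u_{-\nu})=e_+g_++e_-g_-,\qquad g_\pm=\pm\tfrac i2M\nu\varphi\gamma^{-1/2}+O(M)\quad\text{in }C^4,$$

with $g_\pm$ supported in $B_1$. For any amplitude $a$ we have

$$P(e_\pm a)=e_\pm(-\gamma M^2a+R_\pm a),$$

where $R_\pm$ is a differential operator of second order whose coefficients, with all their derivatives, are $O(M\nu)$. Set

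$$a_\pm^0=-\frac{g_\pm}{\gamma M^2},\qquad a_\pm^1=\frac{R_\pm a_\pm^0}{\gamma M^2}.$$

Then $a_\pm^0=O(\nu/M)$ in $C^4$ and $a_\pm^1=O(\nu^2/M^2)$ in $C^2$. Moreover,

$$P\big(e_\pm(a_\pm^0+a_\pm^1)\big)=e_\pm(g_\pm+R_\pm a_\pm^1),\qquad R_\pm a_\pm^1=O(\nu^3/M)=O(1).$$

We remove the last error by (5.9), with $-\nu$ in place of $\nu$. This gives a solution

$$\tilde w=\sum_\pm e_\pm(a_\pm^0+a_\pm^1)+e^{-\nu\zeta\cdot\xi}\varrho,\qquad\nu\|\varrho\|_{L^2}+\|\nabla\varrho\|_{L^2}=O(1),$$

of $P\tilde w=-\operatorname{div}(h\nabla u_{-\nu})$. In $L^2(B_1)$ we have

$$e^{\nu\zeta\cdot\xi}\nabla\tilde w=\nu\gamma^{-3/2}h\,e_1+O(1),\qquad e^{-\nu\zeta\cdot\xi}\nabla u_\nu=\nu\gamma^{-1/2}\zeta+O(1).$$

Consequently,

$$2\int_\Omega h\,\nabla u_\nu\cdot\nabla\tilde w=2\nu^2\int_\Omega h^2\gamma^{-2}+O(\nu)=\nu^2\int_\Omega\varphi^2\gamma^{-2}+O(\nu).$$

The function $\tilde w$ differs from $w_{f_{-\nu}}$ in (5.8) by the solution $u_{\tilde g}$ with $\tilde g=\tilde w|_{\partial\Omega}$, and $\|\tilde g\|_H\le e^{C\kappa}$. This changes the integral by $2Ah\,(f_\nu,\tilde g)$, which tends to zero by (5.12). Summing with the weights $\beta_l$, we arrive at

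$$\langle\omega,F''(x)(h,h)\rangle=\kappa^2\int_\Omega\varphi^2\gamma^{-2}+O(\kappa)\ \longrightarrow\ \infty.$$

By (5.11) and (5.12), the right-hand side of (2.2) tends to zero for every fixed $K$ and $\theta>0$. Hence $(\mathrm N_\theta)$ fails at $x$. □

## Conclusion

Under Assumption 1 and for $1\le p\le2$, Morozov's principle cannot be solved on a geometric grid for all small noise levels and a non-meagre set of pairs $(x^\dagger,\bar x)$ unless $(\mathrm N_{1/2})$ holds on some open set. For $p<2$ the same is true without a grid. The Calderón problem in the setting of Section 4 violates this condition densely. Thus the difficulty that motivates the sequential discrepancy principle persists for small noise in a standard inverse problem. For $p>1$ and Hilbert data spaces, condition $(\mathrm T_\eta)$ restores feasibility.

Two questions about the Calderón problem remain open. Our genericity statement includes the reference element, so it does not cover a prescribed choice such as $\bar x=0$. Also, for $p=2$ we have shown that the admissible parameters lie in intervals of vanishing relative length, but not that there are none. By Example 2, the failure of $(\mathrm N_{1/2})$ alone does not decide this.
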